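\documentclass[reqno]{amsart}

\usepackage{amsmath, amssymb, amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\mfc}{\mathfrak{c}}
\newcommand{\mft}{\mathfrak{t}}
\newcommand{\tv}{\mathrm{TV}}
\newcommand{\full}{\mathrm{full}}
\newcommand{\init}{\mathrm{init}}
\newcommand{\CF}{\mathrm{CF}}

\title[A Short Proof for One-Step TMLE]{A short proof of the efficiency of one-step TMLE for weighted average treatment effects}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

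\begin{abstract}
We study the one-step targeted maximum likelihood estimator (TMLE) of a weighted average treatment effect. Liu, Lopatto, and Malenica showed that its universal least favorable path exists, that the empirical score has a unique local zero along this path with exponentially high probability, and that the cross-fitted estimator is asymptotically efficient. We give a short, self-contained proof of all three results, with the same time intervals and no additional hypotheses. The proof rests on a cancellation: the plug-in estimate and the empirical score change at nearly opposite rates along the path. A deterministic Taylor expansion then reduces the targeting step to two sample means computed at the initial fit, so no uniform concentration bound is needed. It also yields efficiency without assuming that the initial fit is uniformly close to the truth.
\end{abstract}

\maketitle
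\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

Targeted maximum likelihood estimation \cite{vdLR} moves a preliminary fit of the data distribution until the efficient influence function (EIF) of the target has sample mean zero, and then evaluates the target at the corrected fit. In the one-step version of van der Laan and Gruber \cite{vdLG}, the fit moves along a single curve, the universal least favorable path, whose score equals the EIF at all times. This curve is defined only through a differential equation, and the time at which one stops depends on the data.

A weighted average treatment effect (WATE) averages the conditional treatment effect against a function of the propensity score \cite{WLY}. Examples are the average effects in the whole population, among the treated, and in the overlap population. For smooth weights, Liu, Lopatto, and Malenica \cite[Theorems 3.8--3.10]{LLM} proved that the path exists, that the empirical score has a unique zero near the starting point with high probability, and that the cross-fitted TMLE is efficient. Their hypotheses concern the initial fit, and none concerns the output of the algorithm.

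Their proof, which is the only one we know of, occupies more than forty pages and controls random quantities uniformly along the path. Lipschitz estimates for the Fr\'echet derivative of the EIF and a discretization argument give concentration of the curvature of the likelihood. A second discretization handles the empirical process terms. The second-order remainder, and the effect of using the empirical covariate law, are then bounded uniformly over a shrinking time interval.

We show that these uniform stochastic estimates can be avoided. Let $P_t$ be the path, let $\psi_t$ and $D_t$ be the target and the score at time $t$, and let $\P_n$ be the empirical measure. Consider
\[
\theta(t)=\psi_t+\P_n[D_t].
\]
At $t=0$ this is the classical debiased plug-in estimator \cite{BKRW}, and at the stopping time it is the TMLE. The first summand increases at the rate of the Fisher information, while the second decreases at almost the same rate. The exact relation is
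\[
\dot\theta(t)=(\P_n-P_t)[\dot D_t].
\]
Both summands have deterministically bounded second derivatives. As a result, the two sample means $\P_n[D_0]$ and $(\P_n-P_0)[\dot D_0]$ control the existence, uniqueness, and size of the stopping time, as well as the distance between the two estimators (Proposition~\ref{p:key}). It then remains to analyze $\theta(0)$, which does not involve the path. All the explicit derivative bounds come from a single lemma based on the Leibniz rule.

The ingredients have well-known sources. Expanding a score at one point under a bound on the third derivative of the log-likelihood is Cram\'er's treatment of the likelihood equation \cite[Section 33.3]{Cramer}. For locally least favorable submodels, it is known that a single update of a sufficiently accurate fit preserves its rate and nearly solves the EIF equation \cite{vdL17,CvdL}. Closest to our approach, Wei \cite[Theorem 6.16]{Wei} obtains a local root, and equivalence with the debiased plug-in estimator, for a least favorable flow in a finite-dimensional model. That result does not cover the nonparametric setting considered here. Our analysis of $\theta(0)$ is the usual cross-fitting argument \cite{ZvdL,DML,Kennedy}, which was applied to related WATE estimators in \cite{WLY}. Our contribution is to combine these ideas into a deterministic, finite-sample reduction that recovers the theorems of \cite{LLM} with their numerical thresholds. Beyond calculus and elementary probability, we use only the Picard--Lindel\"of theorem and Hoeffding's inequality.

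Section~\ref{s:notation} defines the model, the estimand, and the path. Section~\ref{s:main} states the three theorems and compares them with those of \cite{LLM}. The appendices contain the proofs.

\section{Notation and Preliminaries}\label{s:notation}

An observation is $O=(X,A,Y)\in\mathcal O=\mathcal X\times\{0,1\}^2$, where $\mathcal X=[0,1]^d$. We write $o=(x,a,y)$ for a point of $\mathcal O$ and $P[f]=\int f\,dP$. The empirical laws of $O_1,\dots,O_n$ and of $X_1,\dots,X_n$ are $\P_n$ and $Q_n$. A dot denotes a derivative in the time variable $t$.

\subsection{Statistical Model}
A nuisance triple is a measurable map $U=(q_1,q_0,e)\colon\mathcal X\to[0,1]^3$, consisting of two outcome regressions and a propensity score. It determines the conditional mass function
\[
p_U(a,y\mid x)=e(x)^a(1-e(x))^{1-a}\,q_a(x)^y(1-q_a(x))^{1-y}.
\]
For a probability measure $Q$ on $\mathcal X$, let $\widetilde P(Q,U)$ be the law with marginal $Q$ and conditional mass function $p_U$. The true law is $P^*=\widetilde P(Q^*,U^*)$ for a fixed version $U^*$, and $p^*=p_{U^*}$. The space $C(\mathcal X)^3$ carries the norm $\|U\|_\infty=\max\{\|q_1\|_\infty,\|q_0\|_\infty,\|e\|_\infty\}$.

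\subsection{Weighted Average Treatment Effect}
Throughout, we fix $\eta\in(0,1/4)$ and a weight $\lambda\colon[0,1]\to[0,\infty)$ that is positive and $C^3$ on $[\eta,1-\eta]$. A triple is called \emph{admissible} if it takes values in $[2\eta,1-2\eta]^3$. For admissible $U$, set
\[
\tau=q_1-q_0,\qquad
\Omega(Q,U)=Q[\lambda(e)],\qquad
\psi(Q,U)=\frac{Q[\lambda(e)\tau]}{\Omega(Q,U)}.
\]
As a weighted average of $\tau$, the number $\psi$ lies in $[-1,1]$. The estimand is $\psi^*=\psi(Q^*,U^*)$, and we put $\Omega^*=\Omega(Q^*,U^*)$.

\subsection{Efficient Influence Functions}
Suppressing the arguments $(Q,U)$, define
\[
H_1=\frac{\lambda(e)}{\Omega e},\qquad
H_0=-\frac{\lambda(e)}{\Omega(1-e)},\qquad
H_e=\frac{\lambda'(e)(\tau-\psi)}{\Omega},
\]
and, with all functions on the right evaluated at $x$,
\begin{align*}
D(o;Q,U)&=H_a\,(y-q_a)+H_e\,(a-e),\\
D_\full(o;Q,U)&=D(o;Q,U)+\lambda(e)(\tau-\psi)/\Omega.
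\end{align*}
These are the EIFs of $\psi$ when the marginal of $X$ is fixed and when it is unrestricted \cite{WLY,LLM}. We need this fact only to interpret our result as efficiency; the proofs use just the formulas. We abbreviate $D^*_\full=D_\full(\cdot;Q^*,U^*)$.

Under $\widetilde P(Q,U)$, the first term of $D$ is centered given $(X,A)$, and the second is a function of $(X,A)$ that is centered given $X$. Hence $D$ is centered given $X$, the function $D_\full$ has mean zero, and the information $\I(Q,U)=\widetilde P(Q,U)[D^2]$ is
\begin{equation}\label{e:info}
\I(Q,U)=Q\big[e\,q_1(1-q_1)H_1^2+(1-e)\,q_0(1-q_0)H_0^2+e(1-e)H_e^2\big].
\end{equation}

For fixed $Q$, the universal least favorable path solves
\begin{equation}\label{e:ode}
\dot U_t=F(Q,U_t),\qquad
F=\big(q_1(1-q_1)H_1,\ q_0(1-q_0)H_0,\ e(1-e)H_e\big).
\end{equation}
We write $p_t$, $P_t$, $\Omega_t$, $\psi_t$, $D_t$, and $\I_t$ for the values of $p_U$, $\widetilde P$, $\Omega$, $\psi$, $D$, and $\I$ at $(Q,U_t)$. The following lemma is proved in Appendix~\ref{a:identities}.

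\begin{lemma}\label{l:identities}
For every $Q$ and every admissible $U$, we have $\I(Q,U)\ge3\eta$. If $t\mapsto U_t$ is a $C^1$ curve of admissible triples in $C(\mathcal X)^3$ that solves \eqref{e:ode}, then
\begin{equation}\label{e:identities}
\partial_t\log p_t=D_t,\qquad P_t[\dot D_t]=-\I_t,\qquad \dot\psi_t=\I_t.
\end{equation}
\end{lemma}

\section{Main Results}\label{s:main}

\subsection{Notation}
Let $\mathcal B_s(U_0)$ be the closed ball of radius $s$ about $U_0$ in $C(\mathcal X)^3$. Let $\mfc$ be the largest number in $(0,\eta]$ such that
\[
\lambda\ge\mfc
\quad\text{and}\quad
\max\{\lambda,|\lambda'|,|\lambda''|,|\lambda'''|\}\le\mfc^{-1}
\qquad\text{on }[\eta,1-\eta].
\]
Given $c_\init\in(0,1)$, set
\[
\mft_1=\mfc^6/8,\qquad \mft_2=c_\init\mfc^{20}/10^6.
\]
These are the constants used in \cite{LLM}, where $\mft_2$ is also called $\delta_\init$. All our bounds depend on $\eta$ and $\lambda$ only through $\mfc$.

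\subsection{Assumptions}
The first assumption keeps the initial fit away from the boundary.

\begin{assumption}\label{as:pos}
The triple $U_0$ is continuous with values in $[3\eta,1-3\eta]^3$.
\end{assumption}

The range condition is equivalent to requiring that all members of $\mathcal B_{2\eta}(U_0)$ take values in $[\eta,1-\eta]^3$, as in \cite[Assumption 3.1]{LLM}. It forces $\mfc\le\eta\le1/6$ and makes every member of $\mathcal B_\eta(U_0)$ admissible.

The second assumption collects \cite[Assumptions 3.3--3.5]{LLM}. We use it only for the exponential bound in Theorem~\ref{t:root}. Here $\tv$ is half the $\ell^1$ distance between mass functions.

\begin{assumption}\label{as:init}
We have $U^*\in\mathcal B_\eta(U_0)$, $\I(Q,U_0)\ge c_\init$, and
\begin{gather*}
Q\big[\tv\big(p^*(\cdot\mid X),p_{U_0}(\cdot\mid X)\big)\big]\le\mfc^{10}c_\init/600,\\
\big|\widetilde P(Q,U^*)[D(\cdot;Q,U_0)]\big|\le c_\init\mft_2/8.
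\end{gather*}
\end{assumption}

Together, Assumptions~\ref{as:pos} and~\ref{as:init} are the \emph{local bracketing conditions} of \cite{LLM} for the pair $(Q,U_0)$. The last assumption is the rate condition \cite[Assumption 3.7]{LLM}.

\begin{assumption}\label{as:rate}
The initial estimator takes values in $C(\mathcal X;[0,1])^3$. When it is computed from $m$ independent draws from $P^*$, each of its three coordinates has $L^2(Q^*)$ error $o_p(m^{-1/4})$.
\end{assumption}

\subsection{Results}
The first theorem constructs the path.

\begin{theorem}\label{t:path}
Let $Q$ be a probability measure on $\mathcal X$, and let $U_0$ satisfy Assumption~\ref{as:pos}. Then \eqref{e:ode} has exactly one solution in $C^1((-\mft_1,\mft_1);C(\mathcal X)^3)$ that starts at $U_0$ and stays in $\mathcal B_\eta(U_0)$. For each $x$, the map $t\mapsto U_t(x)$ is $C^1$ with derivative $F(Q,U_t)(x)$.
\end{theorem}

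The second theorem locates the stopping time. Along the path determined by $(Q_n,U_0)$, define
\[
L_n(t)=\frac1n\sum_{i=1}^n\log p_t(A_i,Y_i\mid X_i).
\]

\begin{theorem}\label{t:root}
Let $U_0$ and $X_1,\dots,X_n$ be measurable with respect to a $\sigma$-field $\mathcal G_n$. Suppose that, given $\mathcal G_n$, the pairs $(A_i,Y_i)$ are independent with mass functions $p^*(\cdot\mid X_i)$. Suppose also that $(Q_n,U_0)$ satisfies Assumptions~\ref{as:pos} and~\ref{as:init} on an event $\mathcal A_n\in\mathcal G_n$.

Then $L_n\in C^3((-\mft_1,\mft_1))$ on $\mathcal A_n$. If $\mathcal E_n\subset\mathcal A_n$ is the event that $L_n'$ has exactly one zero in $[-\mft_2,\mft_2]$, then
\[
\mathbf 1_{\mathcal A_n}\P(\mathcal E_n^{\mathrm c}\mid\mathcal G_n)\le\frac1{m_0}\exp(-m_0n),
\qquad m_0=\frac{c_\init^2\,\mft_2^2\,\mfc^{20}}{32}.
\]
\end{theorem}

We next define the cross-fitted estimator. Fix $T\in(0,\mfc^{19}/216]$, and split an i.i.d.\ sample of size $n=2m$ from $P^*$ into two folds of size $m$, indexed by $k\in\{0,1\}$. For fold $k$, let $\hat Q^{(k)}$ be the empirical law of its covariates, and let $\hat U_0^{(1-k)}$ be the initial estimator computed from the other fold. Let $\mathcal A_m^{(k)}$ be any event on which $\hat U_0^{(1-k)}$ satisfies Assumption~\ref{as:pos}.

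On this event, form the path $U_t$ determined by $(\hat Q^{(k)},\hat U_0^{(1-k)})$, and the log-likelihood $L_m$ of fold $k$ along it. Let $\mathcal E_m^{(k)}\subset\mathcal A_m^{(k)}$ be the event that $L_m'$ has exactly one zero $\hat t_k$ in $[-T,T]$. On $\mathcal E_m^{(k)}$, set
\[
\hat\psi_k=\psi(\hat Q^{(k)},U_{\hat t_k}),\qquad
\hat D_i=D_\full(O_i;\hat Q^{(k)},U_{\hat t_k})\quad\text{for $i$ in fold $k$}.
\]
Off $\mathcal E_m^{(k)}$, set $\hat t_k$, $\hat\psi_k$, and these $\hat D_i$ to zero. The point and variance estimators are
\[
\hat\psi_\CF=\frac{\hat\psi_0+\hat\psi_1}{2},\qquad
\hat\sigma_\CF^2=\frac1n\sum_{i=1}^n\hat D_i^2.
\]
The third theorem is the main result.

\begin{theorem}\label{t:main}
Suppose that $U^*$ is admissible, that $\P(\mathcal A_m^{(k)})\to1$ for $k=0,1$, and that Assumption~\ref{as:rate} holds. Then
\[
\sqrt n\,(\hat\psi_\CF-\psi^*)=\frac1{\sqrt n}\sum_{i=1}^nD^*_\full(O_i)+o_p(1).
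\]
The variance $\sigma^2=\operatorname{Var}_{P^*}(D^*_\full)$ is positive, $\hat\sigma_\CF^2\to\sigma^2$ in probability, and $\sqrt n(\hat\psi_\CF-\psi^*)$ converges in law to $N(0,\sigma^2)$. For each $\alpha\in(0,1)$, the interval $\hat\psi_\CF\pm z_{1-\alpha/2}\,\hat\sigma_\CF/\sqrt n$ covers $\psi^*$ with probability tending to $1-\alpha$, where $z_{1-\alpha/2}$ is the standard normal quantile.
\end{theorem}

\begin{remark}
Theorems~\ref{t:path} and~\ref{t:root} contain \cite[Theorems 3.8 and 3.9]{LLM}. To obtain \cite[Theorem 3.10]{LLM}, take $T=\mft_2$, which is less than $\mfc^{19}/216$, and let $\mathcal A_m^{(k)}$ be the event that $(\hat Q^{(k)},\hat U_0^{(1-k)})$ satisfies the local bracketing conditions. Our estimators are then exactly the ones defined there. The hypotheses of that theorem include Assumption~\ref{as:rate} and $\P(\mathcal A_m^{(k)})\to1$. In particular, $\mathcal A_m^{(k)}$ is nonempty for large $m$. On it we have $U^*\in\mathcal B_\eta(\hat U_0^{(1-k)})$, so the deterministic triple $U^*$ is admissible.
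\end{remark}

\begin{remark}
Theorem~\ref{t:main} requires neither continuity of $U^*$ nor uniform closeness of the initial fit to $U^*$. For example, suppose that $U^*$ takes values in $[3\eta,1-3\eta]^3$. Any estimator satisfying Assumption~\ref{as:rate} then qualifies after truncation to this range, since truncation does not increase its error.
\end{remark}

\appendix

\section{Derivation of the Path Identities}\label{a:identities}

\begin{proof}[Proof of Lemma~\ref{l:identities}]
Discard the last term of \eqref{e:info}, and use $q_a(1-q_a)\ge\eta(1-\eta)$ and $1/e+1/(1-e)\ge4$. With Jensen's inequality and $\eta<1/4$, this gives
\[
\I(Q,U)\ge4\eta(1-\eta)\,\frac{Q[\lambda(e)^2]}{Q[\lambda(e)]^2}\ge3\eta.
\]

Along a solution of \eqref{e:ode}, we have
\[
\partial_t\log p_t=\frac{\dot q_a\,(y-q_a)}{q_a(1-q_a)}+\frac{\dot e\,(a-e)}{e(1-e)}=D_t.
\]
The function $D_t$ is differentiable in $t$ by the chain rule. Differentiating the identity $\sum_{a,y}p_tD_t=0$ at fixed $x$ gives Bartlett's identity $\sum_{a,y}p_t(\dot D_t+D_t^2)=0$, and averaging over $Q$ gives $P_t[\dot D_t]=-\I_t$. Finally, the quotient rule yields
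\[
\dot\psi_t=\frac{Q[\lambda(e)(\dot q_1-\dot q_0)+\lambda'(e)(\tau-\psi)\dot e]}{\Omega}
=Q\big[eH_1\dot q_1+(1-e)H_0\dot q_0+H_e\dot e\big].
\]
By \eqref{e:ode} and \eqref{e:info}, this equals $\I_t$.
\end{proof}

\section{Proof of Theorem~\ref{t:path}}\label{a:path}

In this appendix, $Q$ is fixed and $U_0$ satisfies Assumption~\ref{as:pos}. From now on we write
\[
K=\mfc^{-1}\ge6,\qquad M=162K^{18}.
\]
We bound the derivatives of $\psi$, $F$, and $D$ along an arbitrary curve. Applied to line segments, the bound gives existence of the path. Applied to the path itself, it gives the remaining estimates that we need.

\begin{lemma}\label{l:curve}
Let $j\in\{1,2\}$ and $R>0$. Let $t\mapsto V_t$ be a $C^j$ curve in $\mathcal B_\eta(U_0)$ with $\|\partial_t^iV_t\|_\infty\le R^i$ for $1\le i\le j$. If $f_t$ is any of $\psi(Q,V_t)$, $F(Q,V_t)$, and $D(\cdot;Q,V_t)$, then $t\mapsto f_t$ is $C^j$ in the supremum norm, and
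\[
\|\partial_t^if_t\|_\infty\le2K^4(9K^2R)^i,\qquad0\le i\le j.
\]
\end{lemma}

\begin{proof}
Fix $(a,y)$, write $V_t=(q_1,q_0,e)$, and regard numbers as constant functions on $\mathcal X$. Say that a $C^j$ curve $f$ in $C(\mathcal X)$ has \emph{type} $(b,\nu)$ if $\|\partial_t^if\|_\infty\le b(\nu R)^i$ for $0\le i\le j$. Types obey three rules.
\begin{enumerate}
\item If $f$ and $g$ have types $(b,\nu)$ and $(b',\nu')$, then $fg$ has type $(bb',\nu+\nu')$, by the Leibniz rule and the binomial theorem. Also, $f\pm g$ has type $(b+b',\max\{\nu,\nu'\})$, and $Q[f]$ has type $(b,\nu)$.
\item If $f\ge1/K$ has type $(b,\nu)$, then $1/f$ has type $(K,2Kb\nu)$. This follows from $Kb\ge1$ and the formulas
\[
\partial_t(1/f)=-\dot f/f^2,\qquad \partial_t^2(1/f)=2\dot f^2/f^3-\ddot f/f^2.
\]
\item For $h\in\{\lambda,\lambda'\}$, the curve $h(e)$ has type $(K,2)$. Indeed, its derivatives are $h'(e)\dot e$ and, if $j=2$, $h''(e)\dot e^2+h'(e)\ddot e$. They exist and are continuous in the supremum norm because $h'$ and $h''$ are uniformly continuous on $[\eta,1-\eta]$.
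\end{enumerate}
The first two rows of the following table come from the hypothesis. Since $e$, $1-e$, and $\Omega$ are at least $1/K$, the rules give the other rows in order.
\[
\renewcommand{\arraystretch}{1.2}
\begin{array}{l|l}
\text{Quantity}&\text{Type}\\ \hline
q_a,\ 1-q_a,\ y-q_a,\ e,\ 1-e,\ a-e&(1,\ 1)\\
\tau&(1,\ 2)\\
\lambda(e),\ \lambda'(e),\ \Omega&(K,\ 2)\\
1/e,\ 1/(1-e)&(K,\ 2K)\\
1/\Omega&(K,\ 4K^2)\\
\psi,\ \tau-\psi&(K^2+1,\ 4K^2+4)\\
H_1,\ H_0&(K^3,\ 4K^2+2K+2)\\
H_e&(K^4+K^2,\ 8K^2+6)\\
D\text{ and the coordinates of }F&(K^4+K^3+K^2,\ 8K^2+8)
\end{array}
\]
As $K\ge6$, every quantity listed has type $(2K^4,9K^2)$.
\end{proof}

We use the Picard--Lindel\"of theorem in the following form \cite[Chapter 3]{Zeidler}. Let $f$ be a Lipschitz map from the closed ball of radius $\eta$ about $u_0$ in a Banach space into that space, and suppose that $s\sup\|f\|<\eta$. Then $\dot u=f(u)$, $u(0)=u_0$ has exactly one $C^1$ solution on $(-s,s)$ with values in the ball, and the Picard iterates converge to it uniformly.

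\begin{proof}[Proof of Theorem~\ref{t:path}]
On $\mathcal B_\eta(U_0)$ we have $|H_1|,|H_0|\le K^3$ and $|H_e|\le2K^2$, so $\|F\|_\infty\le K^3/4$. Apply Lemma~\ref{l:curve} to the segment joining two distinct points $U,V$ of the ball, with $j=1$ and $R=\|U-V\|_\infty$. It shows that $F(Q,\cdot)$ is $18K^6$-Lipschitz. Since $\mft_1K^3/4=\mfc^3/32<\eta$, the Picard--Lindel\"of theorem gives existence and uniqueness. The pointwise statement holds because uniform convergence of difference quotients implies pointwise convergence.
\end{proof}

\begin{corollary}\label{c:bounds}
Along the path, $\psi_t$ and $D_t$ are $C^2$ in $t$, and
\[
\|\dot U_t\|_\infty\le K^3/4,\qquad
\|D_t\|_\infty,\ \|\dot D_t\|_\infty\le K^{10},\qquad
|\ddot\psi_t|,\ \|\ddot D_t\|_\infty\le M.
\]
\end{corollary}

\begin{proof}
The first bound is the bound on $F$ above. Lemma~\ref{l:curve} with $j=1$ and $R=K^3/4$ gives $\|D_t\|_\infty\le2K^4$. It also shows that $\dot U_t=F(Q,U_t)$ is $C^1$, and that $\|\ddot U_t\|_\infty$ and $\|\dot D_t\|_\infty$ are at most $\frac92K^9\le K^{10}$. We may therefore apply the lemma again with $j=2$ and $R=K^5$. This bounds the second derivatives by $2K^4(9K^7)^2=M$.
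\end{proof}

\section{Proof of Theorem~\ref{t:root}}\label{a:root}

We first describe the targeting step for arbitrary data $O_1,\dots,O_n$, with no probability involved. Let $U_0$ satisfy Assumption~\ref{as:pos}, take $Q=Q_n$, and define
\[
S=\P_n[D_0]=(\P_n-P_0)[D_0],\qquad W=(\P_n-P_0)[\dot D_0].
\]
By \eqref{e:identities}, $L_n'(t)=\P_n[D_t]$. Together with Corollary~\ref{c:bounds} and $P_0[\dot D_0]=-\I_0$, this shows that $L_n$ is $C^3$ on $(-\mft_1,\mft_1)$, with
\begin{equation}\label{e:L}
L_n'(0)=S,\qquad L_n''(0)=-\I_0+W,\qquad|L_n'''|\le M.
\end{equation}

\begin{proposition}\label{p:key}
Let $0<\kappa\le\min\{\I_0,1\}$ and $0<T\le\kappa/(4M)$. Suppose that
\begin{equation}\label{e:small}
|S|\le\kappa T/2,\qquad|W|\le\kappa/4.
\end{equation}
Then $L_n'$ has exactly one zero $\hat t$ in $[-T,T]$, and
\[
|\hat t|\le2|S|/\kappa,\qquad
\big|\psi_{\hat t}-(\psi_0+S)\big|\le|W||\hat t|+M\hat t^{\,2}.
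\]
\end{proposition}

\begin{proof}
Note that $T<\mft_1$. By \eqref{e:L}, on $[-T,T]$ we have
\[
L_n''\le-\kappa+|W|+MT\le-\kappa/2.
\]
Thus $L_n'$ is strictly decreasing there. With $s=2|S|/\kappa\le T$, we also get
\[
L_n'(s)\le S-|S|\le0\le S+|S|\le L_n'(-s).
\]
So there is exactly one zero, and it lies in $[-s,s]$.

Now let $\theta(t)=\psi_t+L_n'(t)$, so that $\theta(0)=\psi_0+S$ and $\theta(\hat t)=\psi_{\hat t}$. By \eqref{e:identities} and \eqref{e:L},
\[
\dot\theta(0)=\I_0+(-\I_0+W)=W.
\]
Corollary~\ref{c:bounds} gives $|\ddot\theta|\le2M$, and Taylor's theorem gives the last claim.
\end{proof}

Before applying this to random data, we check measurability. The path is a limit of Picard iterates, so it depends measurably on $(U_0,X_1,\dots,X_n)$. The functions in $C([-T,T])$ that have a zero form a closed set, on which the smallest and largest zeros are semicontinuous. Hence the event that $L_n'$ has a unique zero is measurable, as is that zero.

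We use Hoeffding's inequality \cite{Hoeffding} in the following form: the average of $n$ independent variables with values in $[-b,b]$ differs from its mean by more than $\eps$ with probability at most $2\exp(-n\eps^2/(2b^2))$.

\begin{proof}[Proof of Theorem~\ref{t:root}]
Smoothness of $L_n$ was shown above. Work on $\mathcal A_n$ and condition on $\mathcal G_n$, which fixes $P_0$, $D_0$, and $\dot D_0$. The choices $\kappa=c_\init$ and $T=\mft_2$ are allowed in Proposition~\ref{p:key}, because $\I_0\ge c_\init$ and $\mft_2\le\kappa\mfc^{18}/648=\kappa/(4M)$.

Put $\bar P=\widetilde P(Q_n,U^*)$. The conditional means of $S$ and $W$ are $\bar P[D_0]$ and $(\bar P-P_0)[\dot D_0]$. By Assumption~\ref{as:init} and Corollary~\ref{c:bounds},
\[
|\bar P[D_0]|\le\frac{\kappa T}{8},\qquad
|(\bar P-P_0)[\dot D_0]|\le2K^{10}\cdot\frac{\mfc^{10}\kappa}{600}=\frac{\kappa}{300}.
\]
Therefore \eqref{e:small} holds, and $\mathcal E_n$ occurs, whenever $\P_n[D_0]$ and $\P_n[\dot D_0]$ are both within $\eps=\kappa T/4$ of their conditional means. By Hoeffding's inequality with $b=K^{10}$, this fails with conditional probability at most
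\[
4\exp\big(-n\kappa^2T^2\mfc^{20}/32\big)=4\exp(-m_0n).
\]
Since $m_0\le1/4$, the theorem follows.
\end{proof}

\section{Proof of Theorem~\ref{t:main}}\label{a:main}

We first use Proposition~\ref{p:key} to replace the TMLE by the debiased plug-in estimator $\psi_0+S$. We then linearize that estimator, and finally treat the variance. Below, $C$ and the constants implicit in $O(\cdot)$ depend only on $\mfc$.

\begin{proof}[Proof of Theorem~\ref{t:main}]
Fix a fold $k$ and relabel its observations $O_1,\dots,O_m$. We use the notation of Appendix~\ref{a:root} with sample size $m$, and write $U_0=\hat U_0^{(1-k)}$ and $\hat t=\hat t_k$. Whenever $U_0$ violates Assumption~\ref{as:pos}, replace it by the constant triple $(\frac12,\frac12,\frac12)$. This changes nothing on $\mathcal A_m^{(k)}$, whose probability tends to one. The modified $U_0$ therefore still satisfies Assumption~\ref{as:rate}. It also depends only on the other fold, and it always satisfies Assumption~\ref{as:pos}.

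Let $r(x)$ be the largest absolute coordinate of $U_0(x)-U^*(x)$, and let $\rho=Q_m[r^2]^{1/2}$. For $\eps>0$, Markov's inequality given the other fold, followed by bounded convergence, gives
\[
\P\big(\rho^2>\eps m^{-1/2}\big)\le\E\big[\min\{1,\ m^{1/2}Q^*[r^2]/\eps\}\big]\longrightarrow0.
\]
Thus $Q_m[r]\le\rho=o_p(m^{-1/4})$.

Let $\mathcal G$ be generated by the other fold and $X_1,\dots,X_m$, and put $\bar P=\widetilde P(Q_m,U^*)$. For a $\mathcal G$-measurable random function $f$ on $\mathcal O$, Chebyshev's inequality given $\mathcal G$ yields
\begin{equation}\label{e:cheb}
\P_m[f]=\bar P[f]+O_p(m^{-1/2})\,\bar P[f^2]^{1/2}.
\end{equation}

\medskip\noindent
\textit{Step 1: removing the path.}
We have $|p^*-p_0|\le2r$ pointwise. If $\|f\|_\infty\le C$, then \eqref{e:cheb} implies
\[
(\P_m-P_0)[f]=O(\rho)+O_p(m^{-1/2})=o_p(m^{-1/4}).
\]
Apply this to $D_0$, to $\dot D_0$, and to $\lambda'(e_0)(a-e_0)$, the last of which has $P_0$-mean zero. Writing $B=\P_m[\lambda'(e_0)(a-e_0)]$, we obtain
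\begin{equation}\label{e:SWB}
|S|+|W|+|B|=o_p(m^{-1/4}).
\end{equation}
By Lemma~\ref{l:identities}, we may take $\kappa=3\mfc$ in Proposition~\ref{p:key}, and then $\kappa/(4M)=\mfc^{19}/216\ge T$. By \eqref{e:SWB}, condition \eqref{e:small} holds with probability tending to one. Hence $\P(\mathcal E_m^{(k)})\to1$, and
\begin{equation}\label{e:equiv}
\hat t=o_p(m^{-1/4}),\qquad\hat\psi_k=\psi_0+S+o_p(m^{-1/2}).
\end{equation}

\medskip\noindent
\textit{Step 2: linearization.}
We have
\[
\Omega_0-\Omega^*=Q_m[\lambda(e_0)-\lambda(e^*)]+(Q_m-Q^*)[\lambda(e^*)]=O(\rho)+O_p(m^{-1/2}).
\]
The same decomposition applies to the numerator of $\psi$. Since both denominators are at least $\mfc$,
\begin{equation}\label{e:plugin}
|\Omega_0-\Omega^*|+|\psi_0-\psi^*|=o_p(m^{-1/4}).
\end{equation}

For admissible $U$ and $s\in[-1,1]$, define a function on $\mathcal O$ by
\begin{align*}
G(U,s)={}&\lambda(e)\Big[\frac ae(y-q_1)-\frac{1-a}{1-e}(y-q_0)\Big]\\
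&+(\tau-s)\big[\lambda(e)+\lambda'(e)(a-e)\big].
\end{align*}
Then $D_\full=G(U,\psi)/\Omega$. For fixed $(a,y)$, the value of $G(U,s)$ at $o$ is a function of the four numbers $(U(x),s)$ that is bounded by $C$ and $C$-Lipschitz. Directly from the definitions,
\[
G(U_0,\psi^*)=\Omega_0D_0+\lambda(e_0)(\tau_0-\psi^*)+(\psi_0-\psi^*)\lambda'(e_0)(a-e_0),
\]
where $\tau_0$ is the value of $\tau$ at $U_0$. Taking sample means gives
\begin{equation}\label{e:G}
\P_m[G(U_0,\psi^*)]=\Omega_0(\psi_0+S-\psi^*)+(\psi_0-\psi^*)B.
\end{equation}
The last term is $o_p(m^{-1/2})$ by \eqref{e:SWB} and \eqref{e:plugin}.

Next let $\Delta=G(U_0,\psi^*)-G(U^*,\psi^*)$, so that $|\Delta|\le Cr$. Writing $U_0=(q_1,q_0,e)$ for the moment, the mean of $G(U_0,\psi^*)$ under $p^*(\cdot\mid x)$ is
\begin{multline*}
\frac{\lambda(e)e^*}{e}(q_1^*-q_1)-\frac{\lambda(e)(1-e^*)}{1-e}(q_0^*-q_0)\\
+(\tau-\psi^*)\big[\lambda(e)+\lambda'(e)(e^*-e)\big].
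\end{multline*}
Both fractions equal $\lambda(e^*)+O(r)$, and the square bracket equals $\lambda(e^*)+O(r^2)$ by Taylor's theorem. The whole expression is therefore $\lambda(e^*)(\tau^*-\psi^*)+O(r^2)$, where $\tau^*=q_1^*-q_0^*$. Its leading term is the mean of $G(U^*,\psi^*)$ under $p^*(\cdot\mid x)$. Hence $\bar P[\Delta]=O(\rho^2)$, and \eqref{e:cheb} gives
\[
\P_m[\Delta]=O(\rho^2)+O_p(m^{-1/2})\,\rho=o_p(m^{-1/2}).
\]

Since $G(U^*,\psi^*)=\Omega^*D^*_\full$, equation \eqref{e:G} becomes
\[
\Omega_0(\psi_0+S-\psi^*)=\Omega^*\,\P_m[D^*_\full]+o_p(m^{-1/2}).
\]
The fixed function $D^*_\full$ is bounded and centered under $P^*$, so $\P_m[D^*_\full]=O_p(m^{-1/2})$. Dividing by $\Omega_0\ge\mfc$ and using \eqref{e:equiv} and \eqref{e:plugin}, we conclude that
\begin{equation}\label{e:linear}
\hat\psi_k-\psi^*=\P_m[D^*_\full]+o_p(m^{-1/2}).
\end{equation}
Averaging over the two folds proves the stated expansion.

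\medskip\noindent
\textit{Step 3: variance and coverage.}
The function $D(\cdot;Q^*,U^*)$ is centered given $X$ and differs from $D^*_\full$ by a function of $X$. By orthogonality and Lemma~\ref{l:identities},
\[
\sigma^2\ge\I(Q^*,U^*)\ge3\eta>0.
\]

The quantity $D_\full^2=G(U,\psi)^2/\Omega^2$ is $C$-Lipschitz in $(U(x),\psi,\Omega)$, since $\Omega\ge\mfc$. Corollary~\ref{c:bounds} gives $\|U_{\hat t}-U_0\|_\infty\le C|\hat t|$, and hence $|\Omega_{\hat t}-\Omega_0|\le C|\hat t|$. On $\mathcal E_m^{(k)}$, it follows that
\[
\frac1m\sum_{i=1}^m\big|\hat D_i^2-D^*_\full(O_i)^2\big|
\le C\big(\rho+|\hat t|+|\hat\psi_k-\psi^*|+|\Omega_0-\Omega^*|\big).
\]
The right side is $o_p(1)$ by \eqref{e:equiv}, \eqref{e:plugin}, and \eqref{e:linear}. Averaging over the folds and applying the law of large numbers to $(D^*_\full)^2$ shows that $\hat\sigma_\CF^2\to\sigma^2$ in probability. Asymptotic normality and the coverage statement now follow from the central limit theorem and Slutsky's lemma.
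\end{proof}

\end{document}
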